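\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Almost global synchronization]
{Making linearly stable synchronization almost global in networks of
phase-oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider finite networks
$\theta_i'=S(\theta_i,\sum_j c_{ij}f(\theta_i,\theta_j))$ whose
connection matrix has equal row sums, but need not be symmetric and may
have entries of both signs. We prove that whenever the synchronized
oscillation is linearly stable, $S$ and $f$ can be modified, without
changing the equations near this oscillation, so that it attracts almost
every initial state. Hence Katriel's spectral condition on the matrix is
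necessary and sufficient for the existence of a coupling which gives
linearly stable, almost global synchronization. The modified coupling is
strong, is nonlinear in the input, and is designed for a given finite
list of networks.
\end{abstract}

\maketitle

\section{Introduction}

We study networks of $n\geq 2$ identical phase-oscillators governed by
\begin{equation}\label{sys}
\theta_i'=S\Big(\theta_i,\sum_{j=1}^n c_{ij}f(\theta_i,\theta_j)\Big),
\qquad 1\leq i\leq n.
\end{equation}
Here $C=(c_{ij})$ is a real {\it connection matrix}, and the functions
$S(\theta,y)$, $f(\alpha,\beta)$ are $C^\infty$ and $2\pi$-periodic in
the phases. We call $(S,f)$ the {\it rule}. If
\begin{equation}\label{rows}
\sum_{j=1}^n c_{ij}=c,\qquad 1\leq i\leq n,
\end{equation}
and
\begin{equation}\label{pos}
S(\theta,cf(\theta,\theta))>0\qquad\forall\theta\in\Real,
\end{equation}
then the diagonal of the $n$-torus is a periodic orbit, the
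{\bf synchronized oscillation}. It is {\bf linearly stable} if $n-1$ of
its characteristic multipliers lie inside the unit circle. We say that
(\ref{sys}) is {\bf almost globally synchronized} if the synchronized
oscillation is linearly stable and its basin of attraction has full
Lebesgue measure.

Let $\lambda_1=c,\lambda_2,\dots,\lambda_n$ be the eigenvalues of $C$.
Katriel \cite{katriel} proved that the multipliers are
\begin{equation}\label{mult}
e^{(\lambda_i-c)\chi},\qquad
\chi=\int_0^{2\pi}
\frac{\partial_yS(\theta,cf(\theta,\theta))\,\partial_\beta f(\theta,\theta)}
{S(\theta,cf(\theta,\theta))}\,d\theta .
\end{equation}
Linear stability therefore requires that
\begin{equation}\label{side}
\text{the numbers }\operatorname{Re}\lambda_i-c,\ 2\leq i\leq n,
\text{ are nonzero and have the same sign.}
\end{equation}
He stressed that this theory is local, and raised the problem of global
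synchronization. We show that the network imposes no further obstruction
at the global level.

\begin{theorem}\label{main}
Let $(S_0,f_0)$ satisfy (\ref{pos}). Let $\mathcal C$ be a finite set of
matrices satisfying (\ref{rows}), for each of which the synchronized
oscillation under this rule is linearly stable. Then there is a rule
$(S,f)$, with $f=f_0$ near the diagonal $\alpha=\beta$ and $S=S_0$ near
the curve $y=cf_0(\theta,\theta)$, such that for every $C\in\mathcal C$:

\noindent (i) The system (\ref{sys}) is almost globally synchronized.

\noindent (ii) Every vector field sufficiently $C^1$-close to (\ref{sys})
has a linearly stable periodic orbit near the diagonal whose basin has
full measure.
\end{theorem}

\begin{theorem}\label{char}
Let $C$ satisfy (\ref{rows}). There is a rule for which (\ref{sys}) is
almost globally synchronized if and only if (\ref{side}) holds. One can
then take $f$ to be a trigonometric polynomial, and $S$ a polynomial in
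$\cos\theta$, $\sin\theta$ and $y$.
\end{theorem}

Theorem \ref{char} follows from theorem \ref{main}. Necessity is given by
(\ref{mult}). For sufficiency, start from $S_0=1+y$,
$f_0=\pm\sin(\beta-\alpha)$, for which $\chi=\pm2\pi$, and use part (ii)
to approximate the resulting rule by polynomials.

We make some remarks on these statements.

\noindent (i) The exceptional set cannot be empty. Otherwise the flow
would deform the whole torus into a tubular neighborhood of a circle.

\noindent (ii) These are existence theorems. They do not determine the
basin for a rule given in advance, and they do not cover nonlinear
stability with neutral multipliers. Our rules have very large gains and
are nonlinear in $y$. We do not know whether theorem \ref{char} holds
with $S$ restricted to be affine in $y$.

\noindent (iii) The results on almost global synchronization that we know
concern special classes of networks: complete graphs \cite{ms}, undirected
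graphs with positive weights \cite{abdalla,mt,ss}, certain symmetric signed
matrices \cite{mcrae}, and acyclic signed graphs \cite{djd}. General
directed graphs with positive weights have been treated by adding
auxiliary variables or randomness \cite{sss,ss}. Here the phases are the
only variables, and the equations are smooth and autonomous.

\noindent (iv) The main difficulty comes from the signs. There is no
energy function or maximum principle, and oscillators can hide one
another. For example, if each row of $C$ is $(1,1,-1)$ then (\ref{side})
holds, yet whenever $\theta_2=\theta_3$ the first oscillator receives the
same input as in full synchrony, whatever the rule.

\vspace{0.3cm}

In the proof, the fine digits of each phase serve as a memory, with which
the network computes a signed distribution of its own phases. This
distribution operates a gate at which the oscillators are collected. A
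solution can escape collection only by lingering at one sharp threshold,
where the flow expands volume.

Several ingredients have precedents. Obtaining a weighted average from
finitely many powers of a matrix is the idea of finite-time consensus
\cite{sh}. Waiting and resetting are standard devices for synchronizing
digital clocks \cite{adg}, and the simulation of discrete computations by
differential equations is classical \cite{branicky}. Volume expansion was
used to prove almost sure convergence in \cite{ms,rantzer}.

\section{Construction of a rule}\label{constr}

Replacing $(C,f_0)$ by $(-C,-f_0)$ if necessary, we may assume that
$\chi>0$ for the given rule. Then each of the matrices $L=C-cI$,
$C\in\mathcal C$, has the simple eigenvalue $0$, and its other
eigenvalues have negative real parts. Until the end of section
\ref{basin}, $L$ is any one of these matrices, $n$ bounds their sizes,
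and all choices are made for all of them at once.

We first construct a rule without regard to $(S_0,f_0)$. It has
$f(\alpha,\beta)=P(\beta)-P(\alpha)$, so that (\ref{sys}) becomes
\begin{equation}\label{sysL}
\theta_i'=S(\theta_i,y_i),\qquad y_i=\sum_jL_{ij}P(\theta_j).
\end{equation}

\subsection{Cells, masses and words}

Let $\one=(1,\dots,1)^T$, and let $\pi$ be the row vector with $\pi L=0$
and $\pi\one=1$. The {\it mass} of a set of oscillators is the sum of
their $\pi_i$. It may be negative or zero.

Let $q(z)=1+q_1z+\dots+q_dz^d$ be the product of the factors
$1-z/\lambda$ over the nonzero eigenvalues $\lambda$ of all the matrices
$L$, with multiplicity. Then $q$ is real and
\begin{equation}\label{proj}
q(L)=\one\pi .
\end{equation}

Put $N=2n+2$. We give the circle length $N+2$ and divide it into the
{\it cells} $[r,r+1)$. Cell $0$ is the {\it gate}, cells $1,\dots,N$
form the {\it track}, and cell $N+1$ is the {\it lobby}. A
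{\it configuration} $\sigma$ lists the cell $\sigma_i$ of each
oscillator. Let $\mu_r$ be the mass in cell $r$. We call $\sigma$
{\it closed} if $(\mu_1,\dots,\mu_N)\neq0$, and {\it idle} if
$\mu_1=\dots=\mu_{N+1}=0$.

The behavior we aim at is the following. Oscillators cross the track at
unit speed. They cross the lobby slowly when the configuration is idle,
and quickly otherwise. In the gate they are held back when the
configuration is closed, and let through when the track is empty.

Set $a_0=a_{N+1}=0$. Choose $(a_1,\dots,a_N)$ outside finitely many
hyperplanes, so that $\sum_r a_r\mu_r\neq0$ for every closed
configuration. Set $b_{N+1}=1$, and $b_r=0$ otherwise. For a
configuration $\sigma$, let $a$ and $b$ be the vectors $(a_{\sigma_i})$
and $(b_{\sigma_i})$. With $m=2d$, the {\it word} of oscillator $i$ is
\[
w^i=\big((La)_i,\dots,(L^da)_i,\ (Lb)_i,\dots,(L^db)_i\big)\in\mathcal A^m,
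\]
where $\mathcal A\subset\Real$ is the finite set consisting of $0$ and
all letters that can occur. By (\ref{proj}),
\begin{equation}\label{know}
\pi a=a_{\sigma_i}+\sum_{k=1}^dq_kw^i_k,\qquad
\pi b=b_{\sigma_i}+\sum_{k=1}^dq_kw^i_{d+k}.
\end{equation}

We write $|u|$ for the length of a word $u$, $u|k$ for its first $k$
letters, and $0^k$ for the zero word of length $k$. A word is
{\it blocking} if it has a nonzero letter in one of the first $d$ places.
In a closed configuration every oscillator in the gate has a blocking
word, by (\ref{know}). If the track is empty, no word is blocking.

\subsection{Constants}

Let $A\geq1$ bound the absolute values of the letters and of the $a_r$,
and put $K_1=2A\max_L\|L\|_\infty$. Fix $0<\epsilon\leq\frac12$ so small
that, for each $1\leq k\leq m$, the intervals
\[
Y_u=\Big\{y:\ \Big|y-\sum_{l=1}^k\epsilon^{l-1}u_l\Big|\leq K_1\epsilon^k\Big\},
\qquad u\in\mathcal A^k,
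\]
are disjoint. For each $k$, let $(\psi_u)_{|u|=k}$ be a smooth partition
of unity on $\Real$ with $\psi_u=1$ on $Y_u$.

For $1\leq|u|\leq m$ choose closed intervals
$D_u\subset E_u\subset(0,1)$ which are {\it nested} in the following
sense: $D_u$ lies in the interior of $E_u$; $E_u\subset D_{u|k}$ for
$1\leq k<|u|$; and the sets $E_u$ with a given $|u|$ are disjoint. We
give all the $D_u$ with $|u|=m$ the same length $s>0$, and call this
family the {\it pattern}.

Fix a smooth function $\sat:\Real\to[-\frac12,\frac12]$ which is the
identity near $0$. We call $\osc x=\max_i x_i-\min_i x_i$ the
{\it spread} of $x$.

\begin{lemma}\label{stage}
There are $0<\delta\leq\frac1{10}$ and a smooth $\zeta\geq0$, supported
in $(\frac13,\frac23)$, with the following property. If
\[
x_i'=1+\sat\big(\zeta(x_i)(Lx)_i\big),\qquad \min_ix_i(0)=0,\qquad
\osc x(0)\leq\delta,
\]
then $\osc x\leq\frac14\osc x(0)$ at the time when $\min_ix_i=1$.
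\end{lemma}

\begin{proof}
The time-one map sends $0$ to $\one$, and its derivative there is
$\exp(L\int\zeta)$. Since $e^{tL}\to\one\pi$, we can choose $\zeta$ so
that $\osc(\exp(L\int\zeta)x)\leq\frac18\|x\|_\infty$ for all $x$. For
small $\delta$ we then have $\osc x(1)\leq\frac14\osc x(0)$ and
$x_i(1)>\frac23$ for all $i$. The spread is constant while all
coordinates exceed $\frac23$.
\end{proof}

Finally put
\[
T_1=(2n+1)\Big(N+\frac2s+2\Big),\quad T_2=2N+2T_1+\frac2s+2,\quad
\eta=\min\Big(\frac1{2T_1},\frac{\delta}{30}\Big).
\]
Four parameters remain, chosen in this order: a large multiple $M$ of
$4$, a large speed $v$, a large integer $J$, and a small width $h$.
In sections \ref{constr}--\ref{gather}, the constants implied by
$O(\cdot)$ do not depend on these four. We write
\[
v_k=v^{m+1-k}\quad(0\leq k\leq m),\qquad \tau=1/v_0,\qquad V=(m+1)v_1,
\]
and always take $v\geq1/\eta$ and $0<h\leq\tau$.

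\subsection{The functions $P$ and $S$}

In the closure of each cell we choose nested sets $D_u\subset E_u$, now
finite unions of closed intervals. Interiors are taken relative to the
cell, and the cell is omitted from the notation. In each cell of the
track and in the lobby we use $M$ consecutive copies of the pattern,
scaled by $1/M$. In the gate we proceed as follows.

\noindent (a) For $k\leq d$, the sets $D_{0^k}\subset E_{0^k}\subset(0,1]$
are intervals ending at $1$, and $D_{0^d}=[\frac14,1]$.

\noindent (b) For blocking $u$, the sets $D_u\subset E_u$ are intervals in
$(0,\frac14)$. Those whose first nonzero letter is in place $k$ lie to the
left of $E_{0^k}$.

\noindent (c) For non-blocking $u$ with $|u|>d$, we use the intervals
indexed by $u$ in $M/4$ scaled copies of the pattern filling
$[\frac14,\frac12]$. For $u=0^k$ we also add nested intervals ending at
$1$, with left endpoints in $(\frac12,\frac12+\frac1M]$.

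On each cell let $F_u$ be a smooth function with $|F_u|\leq1$, which
vanishes exactly on $D_u$ and has $|F_u|=1$ outside $E_u$. We take
$F_u\geq0$, with one exception: in the gate, for blocking $u$, it is
negative to the right of $D_u$. By (a) and (b), for each
$w\in\mathcal A^m$,
\begin{equation}\label{sign}
F_{w|k}(\theta)F_{w|l}(\theta)\geq0\qquad\text{for all }k,l,\theta .
\end{equation}

For $w\in\mathcal A^m$ let $g_w=s$ on the gate and the track. On the
lobby let $g_w=s\eta$ if $\sum_kq_kw_k=1+\sum_kq_kw_{d+k}=0$, and
$g_w=s/\eta$ otherwise. By (\ref{know}), the first case applies to an
oscillator in the lobby exactly when the configuration is idle. We would
like an oscillator with word $w$ to follow the {\it ideal field}
\[
G_w=\sum_{k=1}^mv_kF_{w|k}+g_w .
\]
To this end we define
\[
\widehat S(\theta,y)=\sum_{k=1}^mv_k\sum_{|u|=k}\psi_u(y)F_u(\theta)
+\sum_{|w|=m}\psi_w(y)g_w(\theta).
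\]
The functions $F_u$ and $g_w$ are constant near each end of each cell. In
the last formula their jumps are smoothed by monotone interpolation on
the intervals $[r,r+\tau]$. We take $v$ so large that $[r,r+2\tau]$
misses all the sets $E_u$ of cell $r$. Note that $|\widehat S|\leq V$ and
$|G_w|\leq V$.

The output of an oscillator is
\[
P=\sum_{k=0}^m\epsilon^kp_k,
\]
where the $p_k$ are smooth functions on the circle, bounded by $A$, with
\begin{align*}
&p_0=a_r,\quad p_d=b_r&&\text{on }[r+2\tau,r+1],\\
&p_k=u_k&&\text{on }E_u,\text{ for }|u|=k,\ 0<k<m,\ k\neq d,\\
&p_m(\theta)=\theta&&\text{on }[0.6,1].
\end{align*}

We add two terms to $\widehat S$. The first applies lemma \ref{stage} at
$J$ successive scales. With $\ell_j=2^{-j}/10$, $\alpha_0=0.7$ and
$\alpha_{j+1}=\alpha_j+\ell_j$, put
\[
\zeta_J(\theta)=\sum_{j=0}^{J-1}\frac1{\ell_j}
\zeta\Big(\frac{\theta-\alpha_j}{\ell_j}\Big),\qquad
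R(\theta,y)=s\,\sat\big(\epsilon^{-m}\zeta_J(\theta)y\big).
\]
Thus $|R|\leq s/2$, and $R=0$ unless $0.7<\theta<0.9$.

The second term is a sharp threshold at the exit of the gate. Let
$\varrho$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on
$[0,\infty)$, with $\varrho'>0$ in between. Put
\[
\Lambda(\theta)=2V\varrho\Big(\frac{\theta-1}{h}\Big)
\varrho\Big(\frac{1+\tau-\theta}{\tau}\Big),\qquad
H=\{\theta\in[1-h,1]:\ \tau\leq\Lambda(\theta)\leq V+1\}.
\]
Our rule is
\begin{equation}\label{rule}
S=\widehat S+R+\Lambda .
\end{equation}
Since $F_{0^k}\geq0$, we have $s\eta\leq S(\theta,0)\leq3V$, so the
synchronized oscillation exists. Moreover,
\begin{equation}\label{dead}
\widehat S(\theta,y)=\widehat S(\theta,0)\qquad\text{for }|y|\leq K_1\epsilon^m .
\end{equation}

\begin{lemma}\label{capture}
Given large $M$ and $v$, there is a $J$ such that, for every $h$, the
synchronized oscillation is linearly stable and attracts every state
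whose phases all lie in $[0.7-3\eta,0.7]$.
\end{lemma}

\begin{proof}
By (\ref{dead}) we have $\chi=\int\zeta_J>0$, and (\ref{mult}) gives
linear stability.

While all phases lie in $[0.6,0.95]$, we have $y=\epsilon^mL\theta$ and
\[
\theta_i'=s\big[1+\sat\big(\zeta_J(\theta_i)(L\theta)_i\big)\big].
\]
The spread is at most $3\eta\leq\delta\ell_0$ when the last oscillator
reaches $0.7$. We apply lemma \ref{stage}, rescaled, for
$j=0,\dots,J-1$. When the last oscillator reaches $\alpha_{j+1}$ the
spread is at most $\delta\ell_{j+1}$, so no oscillator has yet entered
the support of the next term. By the time the last one reaches $0.9$, the
spread has been multiplied by at most $4^{-J}$.

From that time, let each oscillator follow $\theta'=S(\theta,0)$ until the
last one returns to $0.7$. Their time lags are constant, so their phases
differ by at most $3V4^{-J}/s$. For large $J$ this gives
$|y_i|\leq K_1\epsilon^m$, and no oscillator meets the support of
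$\zeta_J$. By (\ref{dead}), this motion is the actual solution. It
returns with the spread it had at $0.9$. Hence each revolution multiplies
the spread by at most $4^{-J}$.
\end{proof}

We fix $J$, as a function of $M$ and $v$, by this lemma.

\section{The motion of the individual oscillators}\label{motion}

We call a solution {\bf regular} if each oscillator spends a total time
of at most $\tau$ in $H$ during $[0,T_2]$. Let
\[
\Gamma=\bigcup_r[r,r+2\tau]\ \cup\ \{\theta\in[1-h,1]:\Lambda(\theta)\geq\tau\}.
\]
On $\Gamma\setminus H$ we have $S\geq1$ for all $y$. In particular, cell
boundaries are crossed only forwards. An {\it epoch} is a maximal
subinterval of $[0,T_2]$ on which the configuration, and hence every
word, is constant.

\begin{lemma}\label{sim}
Given $M$, the following holds for all large $v$ and all $J,h$. In each
epoch of a regular solution,
\[
\theta_i'=G_{w^i}(\theta_i)+R(\theta_i,y_i)+e_i(t),\qquad
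\int|e_i|\,dt\leq\frac1M .
\]
\end{lemma}

\begin{proof}
Let $B_0$ be the set of times in the epoch at which some oscillator is in
$\Gamma$. Each oscillator spends at most $2\tau$ in the part of $\Gamma$
at the start of its cell, at most $\tau$ in $H$, and at most $h$ between
$H$ and $1$. Hence $|B_0|\leq4n/v_0$. For $k\geq1$, let $B_k$ consist of
$B_{k-1}$ and the times at which $\theta_j\notin E_{w^j|k}$ for some $j$.

At a time outside $B_{k-1}$, the definitions of the words and of the
$p_l$ give
\[
\sum_jL_{ij}p_l(\theta_j)=w^i_{l+1},\qquad 0\leq l<k .
\]
The remaining terms of $P$ contribute at most $K_1\epsilon^k$ to $y_i$.
Thus $y_i\in Y_{w^i|k}$, and the $k$-th terms of $\widehat S$ and
$G_{w^i}$ agree. For $k=m$ the terms $g_w$ agree as well. On $B_0$ we
have $|e_i|\leq4V$, and outside $B_0$ we have $\Lambda\leq\tau$.
Therefore, with $K_2=4(m+1)$,
\begin{equation}\label{err}
|e_i|\leq\tau+K_2\sum_{l=1}^mv_l1_{B_{l-1}} .
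\end{equation}

We prove by induction that $|B_k|\leq5n/v_k$. Fix $i$, and write
$E=E_{w^i|k}$ and $F=F_{w^i|k}$. Outside $E$ we have $F=\pm1$. So when
$\theta_i\notin E$, (\ref{sign}) and (\ref{err}) give, for large $v$,
\[
F(\theta_i)\theta_i'\geq v_k-\frac1\eta-2-K_2\sum_{l>k}v_l
-K_2\sum_{l\leq k}v_l1_{B_{l-1}}
\geq\frac{v_k}2-K_2\sum_{l\leq k}v_l1_{B_{l-1}} .
\]
We integrate over the times at which $\theta_i\notin E$. On the left we
obtain the increment along $\theta_i$ of a primitive of $F\cdot(1-1_E)$,
which is at most the length $1$ of the cell. By the induction hypothesis,
$v_l|B_{l-1}|\leq5n/v$ for $l\leq k$. Hence
\[
\frac{v_k}2\,\big|\{t:\theta_i\notin E\}\big|\leq1+\frac{5nmK_2}{v}\leq2 .
\]
It follows that $|B_k|\leq|B_{k-1}|+4n/v_k\leq5n/v_k$.

Now (\ref{err}) gives $\int|e_i|\leq\tau T_2+5nmK_2/v$, which is at most
$1/M$ for large $v$.
\end{proof}

Except for blocking words in the gate, $G_w$ equals $g_w$ on $D_w$, is
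at least $g_w$ everywhere, and tends to infinity outside $D_w$ as
$v\to\infty$. We fix $v=v(M)\geq M+3$ so large that lemma \ref{sim} holds
and, with the same exception,
\begin{equation}\label{clock}
\Big|\int_x^{x'}\frac{d\theta}{G_w}-\frac{|D_w\cap[x,x']|}{g_w}\Big|\leq\frac1M
\end{equation}
for all $x<x'$ in one cell. Wherever the pattern is repeated,
$|D_w\cap[x,x']|=s(x'-x)+O(1/M)$.

We define the {\it progress} of an oscillator in the gate as
\[
\xi_i=\min\big(\tfrac14,\max(0,\theta_i-\tfrac14)\big).
\]

\begin{lemma}\label{move}
Let $t<t'$ lie in one epoch of a regular solution.

\noindent (a) On the track and in the lobby,
$\theta_i(t')-\theta_i(t)=(g_{w^i}/s)(t'-t)+O(1/M)$.

\noindent (b) In the gate, if $w^i$ is not blocking, then
$\theta_i(t')-\theta_i(t)\geq\frac s2(t'-t)-1/M$.

\noindent (c) In the gate, $\xi_i(t')-\xi_i(t)\leq t'-t+O(1/M)$.

\noindent (d) In the gate, if $w^i$ is blocking and $t'-t\geq1/M$, then
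$\xi_i(t')\leq1/M$.
\end{lemma}

\begin{proof}
Where $R=0$ and $G_{w^i}\geq s\eta$, we have
\begin{equation}\label{time}
\frac d{dt}\int^{\theta_i}\frac{d\theta}{G_{w^i}}=1+O(|e_i|).
\end{equation}
Together with (\ref{clock}) this gives (a). Restricting the integral to
$[\frac14,\frac12]$ gives (c) for non-blocking words. Part (b) follows
from $G_{w^i}+R\geq s/2$.

For a blocking word, $\theta_i'\leq-(v-2)+|e_i|$ on $[\frac14,1]$. So the
oscillator cannot remain there for a time $1/M$, and its total forward
motion there is at most $1/M$. This proves (d) and the rest of (c).
\end{proof}

\section{Gathering of the oscillators}\label{gather}

\begin{theorem}\label{regular}
If $M$ is large enough then, for every $h$, every regular solution of
(\ref{sysL}), (\ref{rule}) converges to the synchronized oscillation.
\end{theorem}

\begin{proof}
Suppose not. Take a sequence $M\to\infty$, with corresponding widths $h$
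and regular solutions outside the basin.

\smallskip
\noindent{\it Step 1: passage to a limit.}
The number of cell changes in $[0,T_2]$ is eventually less than
$K_0=n(N+2)(\lceil T_2\rceil+2)$. Otherwise, in the course of the first
$K_0$ changes, some oscillator would cross the whole track at least $T_2$
times. This is impossible, since by lemma \ref{move}(a) each of these
crossings takes time $N+O(1/M)$.

We pass to a subsequence along which $L$ and the succession of
configurations are fixed, and the times of the cell changes converge.
This defines a limiting configuration at all times outside a finite set.
Statements about the configuration below refer to such times. A passage
from the gate to the track is a {\it departure}. Summing the estimates of
lemma \ref{move} over the boundedly many epochs, we find that the limit
obeys four laws.

\noindent (L1) An oscillator crosses each cell of the track in time $1$.

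\noindent (L2) All oscillators in the lobby move with speed $\eta$ when
the configuration is idle, and with speed $1/\eta$ otherwise.

\noindent (L3) While the track is empty, no oscillator stays in the gate
for longer than $2/s$.

\noindent (L4) If the configuration is closed at time $t$, there is no
departure in $[t,t+\frac14)$.

For (L4), note that by (c) and (d) every oscillator in the gate at a time
$t'\geq t$ satisfies
\begin{equation}\label{prog}
\xi_i(t')\leq t'-t+O(1/M),
\end{equation}
whereas a departure requires $\xi_i=\frac14$.

The oscillators which depart at the same limiting time form a
{\it batch}. By (L1) and (L2), a batch stays together until it re-enters
the gate. We call a departure time {\it charged} if its batch has nonzero
mass.

\smallskip
\noindent{\it Step 2: each interval $(t_0,t_0+T_1)\subset(0,T_2)$
contains a charged time.}
Suppose that one does not, and let $\mathcal I=(t_0+N,t_0+T_1)$. During
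$\mathcal I$, the track carries only batches of mass zero, and only such
batches enter the lobby. The configuration can therefore fail to be idle
only while the lobby contains an oscillator which entered it by time
$t_0+N$. By (L2), the total non-idle time in $\mathcal I$ is at most
$\eta$.

The integral of the lobby speed over $\mathcal I$ is thus at most
$1+\eta T_1<2$. No oscillator crosses the whole lobby twice during
$\mathcal I$, so each visits the track at most twice. By the choice of
$T_1$, the track is then empty on a subinterval of $\mathcal I$ of length
$2/s+2$. By (L3), the gate is empty during the first unit of time of this
subinterval. Throughout that unit of time the lobby has mass $1$, so the
configuration is not idle. This contradicts $\eta<1$.

\smallskip
\noindent{\it Step 3: the gate stays closed for a whole crossing of the
track.}
Let $Q(t)$ be the total mass of the batches departing in $(0,t)$. This is
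a left-continuous step function. For $t>N$, (L1) gives
$\mu_r=Q(t-r+1)-Q(t-r)$ for $1\leq r\leq N$. So the configuration is not
closed precisely when
\begin{equation}\label{open}
Q(t)=Q(t-1)=\dots=Q(t-N).
\end{equation}
By (L4) and left-continuity, (\ref{open}) holds at every departure time
$t>N$. We claim:

\smallskip
\noindent $(*)$ {\it If $t_0>N$ is charged, and $t>t_0$ satisfies
(\ref{open}) and $Q(t)=Q(t_0+)$, then $t>t_0+n+1$.}
\smallskip

Indeed, otherwise $[t-N,t]$ contains the $n+1$ intervals
$[t_0-k-1,t_0-k]$, $0\leq k\leq n$. At their endpoints $Q=Q(t_0)$. Each
of them also contains one of the points $t,t-1,\dots,t-N$, where
$Q=Q(t_0+)\neq Q(t_0)$. Hence each interval $[t_0-k-1,t_0-k)$ contains a
departure. Some oscillator then departs twice within a time shorter than
$N$, contradicting (L1).

By step 2 there are consecutive charged times $N<t_1<t_2<N+2T_1$. By
$(*)$, $t_2>t_1+n+1$.

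Suppose that some $t\in(t_2,t_2+N)$ satisfies (\ref{open}) and
$Q(t)=Q(t_2+)$. By $(*)$ we have $t_1<t_2-n-1<t-N<t_2$. Therefore
$Q(t-N)=Q(t_2)\neq Q(t)$, which contradicts (\ref{open}). Applied to a
first departure in $(t_2,t_2+N)$, this shows that there is no departure
in that interval. Applied again, it shows that the configuration is
closed throughout the interval.

\smallskip
\noindent{\it Step 4: capture.}
Put $t_*=t_2+N$. At time $t_*$ the batch of $t_2$ enters the lobby, and
the track becomes empty. By (L4) it stays empty until $t_*+\frac14$.

The lobby speed was $1/\eta$ before $t_*$. So any other oscillator now in
the lobby departed during $(t_2-\eta,t_2)$, in a batch of mass zero. The
lobby thus has nonzero mass for as long as the batch of $t_2$ is in it,
and it empties at time $t_*+\eta$.

We return to the actual solutions, with $M$ large. At time $t_*+2\eta$
all oscillators are in the gate, so all words are $0^m$. By (\ref{prog}),
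$\xi_i\leq2\eta+o(1)$. By (\ref{clock}), the numbers
$\int_0^{\theta_i}d\theta/G_{0^m}$ then lie in $[0,2\eta+o(1)]$. By
(\ref{time}), they stay within $3\eta$ of each other until the first
oscillator reaches $0.7$, which happens before time $T_2$ by lemma
\ref{move}(b). Since $G_{0^m}=s<1$ on $[0.6,0.7]$, all phases lie in
$[0.7-3\eta,0.7]$ at that moment. Lemma \ref{capture} now gives a
contradiction.
\end{proof}

From now on $M$, $v$ and $J$ are fixed, and only $h$ is free.

\section{The basin of the synchronized oscillation}\label{basin}

\subsection{Expansion of volume}

Let $X$ be a vector field on the torus with flow $\Phi^t$ and a linearly
stable periodic orbit. Let $Z$ be the complement of the basin of this
orbit. It is compact and invariant. Suppose that for some $t_0>0$,
\begin{equation}\label{vol}
I(\theta):=\log\det D\Phi^{t_0}(\theta)
=\int_0^{t_0}\dv X(\Phi^t\theta)\,dt>0\qquad\text{for all }\theta\in Z.
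\end{equation}
Then $|Z|=|\Phi^{t_0}Z|=\int_Ze^{I}$, so $|Z|=0$.

Property (\ref{vol}) persists under $C^1$-small perturbations. To see
this, let $2\iota=\min_ZI$, so that $\{I\leq\iota\}$ is a compact subset
of the basin. After a small perturbation, the periodic orbit persists and
still attracts this compact set, while $I$ changes by less than $\iota$.
Both parts of theorem \ref{main} will therefore follow from (\ref{vol}).

For the rule (\ref{rule}),
\[
\dv X=\sum_i\big[\partial_\theta S(\theta_i,y_i)
+L_{ii}P'(\theta_i)\,\partial_yS(\theta_i,y_i)\big].
\]
The only term which is not bounded independently of $h$ is $\Lambda'$ on
$[1-h,1]$. It is non-negative there, and it is at least $\gamma/h$ on
$H$, with $\gamma>0$ independent of $h$. By theorem \ref{regular}, along
a solution in $Z$ some oscillator spends more than $\tau$ in $H$ during
$[0,T_2]$. Thus, with $t_0=T_2$ and a constant $K$ independent of $h$,
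\begin{equation}\label{huge}
I\geq\frac{\gamma\tau}{h}-K\qquad\text{on }Z.
\end{equation}
For small $h$, the rule (\ref{rule}) is therefore almost globally
synchronizing. It remains to join it to the given rule.

\subsection{Keeping the given rule near synchrony}

Replacing $f$ by $f(\alpha,\beta)-f(\alpha,\alpha)$ and $S$ by
$S(\theta,y+cf(\theta,\theta))$ does not change (\ref{sys}). After a
further change of the phase variable and of the unit of time, any rule
satisfying (\ref{pos}) has, on a circle of length $2\pi$, the normal form
\begin{equation}\label{normal}
S(\theta,0)=1,\qquad f(\theta,\theta)=0 .
\end{equation}
We put $(S_0,f_0)$ in this form. These changes are undone at the end.

Let $(S_3,f_3)$ be the normal form of the rule (\ref{rule}), and $X_3$
its vector field. For (\ref{rule}) we had $s\eta\leq S(\theta,0)\leq3V$.
Hence the derivative of the phase change and the change of time unit are
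bounded above and below independently of $h$. It follows that $\nabla f_3$
is bounded independently of $h$, and so is $\partial_yS_3$ for bounded
$y$. It also follows that (\ref{huge}) holds for $X_3$, with another
constant $K$ and with a time $t_0$ bounded independently of $h$. We write
$I_3$ for the corresponding function $I$.

For a rule $(S_z,f_z)$ in normal form, put
\[
U_z(\theta)=\partial_yS_z(\theta,0),\qquad
W_z(\theta)=\partial_\beta f_z(\theta,\theta),\qquad
\chi_z=\int_0^{2\pi}U_zW_z\,d\theta .
\]
We have $\chi_0,\chi_3>0$. Changing the signs of both $f_3$ and the
variable $y$ in $S_3$ if necessary, we may assume that
$\int W_0W_3\geq0$. Set
\[
(S_1,f_1)=(1+W_0y,\ f_0),\qquad (S_2,f_2)=(1+W_3y,\ f_3).
\]
Join these four rules by three line segments, parametrized smoothly by
$z\in[0,3]$. On the first and last segments, $\chi_z$ is a convex
combination of positive numbers. On the middle one,
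$U_z=W_z\not\equiv0$. Hence $\min_z\chi_z>0$.

For small $\kappa>0$ choose a smooth function $z:[0,\infty)\to[0,3]$
which vanishes near $0$, equals $3$ on $[\kappa,\infty)$, and satisfies
$|rz'(r)|\leq\kappa$. This is possible because $\int_0^\kappa dr/r$
diverges. With $|\beta-\alpha|$ denoting distance on the circle, define
\begin{equation}\label{glue}
S(\theta,y)=S_{z(|y|)}(\theta,y),\qquad
f(\alpha,\beta)=f_{z(|\beta-\alpha|)}(\alpha,\beta).
\end{equation}
This is a smooth rule which agrees with $(S_0,f_0)$ where required. We
establish two facts about its vector field $X$.

\smallskip
\noindent (A) {\it For fixed $h$ and $\kappa\to0$, we have $X\to X_3$
uniformly and $|\dv X-\dv X_3|\leq K_3+o(1)$, with $K_3$ independent of
$h$.}

By (\ref{normal}), the functions $f$, $S$ and $\partial_\theta S$ converge
uniformly to $f_3$, $S_3$ and $\partial_\theta S_3$. Also
$\partial_zS_z=O(|y|)$ and $\partial_zf_z=O(|\beta-\alpha|)$, so the terms
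containing $z'$ in $\partial_yS$ and $\partial_\alpha f$ are $O(\kappa)$.
The other terms of these two derivatives are bounded independently of
$h$. The claim follows from
\[
\dv X=\sum_i\Big[\partial_\theta S+\partial_yS\sum_{j\neq i}c_{ij}\,
\partial_\alpha f(\theta_i,\theta_j)\Big].
\]

\noindent (B) {\it For fixed $h$ there is a neighborhood of the diagonal
which lies in the basin of $X$ for all small $\kappa$.}

Let a solution have small initial spread $\rho>0$, and put
$x(t)=\theta(t)-(\theta_1(0)+t)\one$. The implied constants below may
depend on $h$, but not on $\kappa$ or $\rho$. Since $x'=O(|x|)$, the
vector $x$ and all inputs are $O(\rho)$ on $[0,2\pi]$. For $r=O(\rho)$,
\[
r\,|z(r)-z(\rho)|\leq\kappa r\,|\log(r/\rho)|=O(\kappa\rho).
\]
We may therefore replace both indices in (\ref{glue}) by $z=z(\rho)$,
with an error $O(\kappa\rho)$. Linearizing, we get
\[
x'=(U_zW_z)(\theta_1(0)+t)\,Lx+O(\kappa\rho+\rho^2),
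\]
and so
\[
x(2\pi)=e^{\chi_zL}x(0)+O(\kappa\rho+\rho^2).
\]
On the quotient by $\Real\one$ there is a norm in which
$\|e^{tL}\|\leq e^{-\nu t}$ for $t\geq0$, with $\nu>0$. Since
$\min_z\chi_z>0$, each period contracts this norm of $x$ by a fixed
factor, provided $\kappa$ and $\rho$ are small. This proves (B).

\smallskip
By (\ref{huge}) we can fix $h$ so that the compact set
$\{I_3\leq K_3t_0+1\}$ lies in the basin of $X_3$. The flow of $X_3$
carries this set, in a fixed time, into the interior of the neighborhood
given by (B). For small $\kappa$ the flow of $X$ does so too, by (A) and
Gronwall's inequality. So this set lies in the basin of $X$. Outside it,
(A) gives
\[
I\geq I_3-K_3t_0-o(1)>0 .
\]
Thus $X$ satisfies (\ref{vol}), and theorem \ref{main} is proved.

\section{Connection matrices and almost global synchronization}

We call $C$ {\it synchronizable} if some rule makes (\ref{sys}) almost
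globally synchronized. Theorem \ref{char} reduces this property to linear
algebra, and we can decide it for the classes of matrices examined in
\cite{katriel}.

\subsection{Three oscillators}
Let $n=3$, with (\ref{rows}) and no self-coupling. The numbers
$\lambda_2-c$ and $\lambda_3-c$ have sum $-3c$ and product
\[
\Delta=3c^2-c_{12}c_{21}-c_{13}c_{31}-c_{23}c_{32}.
\]
Hence $C$ is synchronizable if and only if $c\neq0$ and $\Delta>0$.

\subsection{Cyclic symmetry}
Let $c_{ij}=d_{(j-i)\bmod n}$. Then $C$ is synchronizable if and only if
the sums
\[
\sum_{l=1}^{n-1}d_l\sin^2\frac{\pi kl}{n},\qquad 1\leq k\leq n-1,
\]
are all positive or all negative.

\subsection{Two populations}
Take two groups of $k\geq2$ oscillators, coupled with strength $p$ within
each group and $q$ between the groups. The numbers $\lambda_i-c$,
$i\geq2$, take the values $-2kq$ and $-k(p+q)$. So $C$ is synchronizable
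if and only if $q(p+q)>0$. This allows $p$ and $q$ to have opposite signs.

\subsection{Non-negative matrices}
If $C$ is non-negative and irreducible and satisfies (\ref{rows}), the
Perron--Frobenius theorem shows that every rule satisfying (\ref{pos})
with $\chi>0$ gives linear stability \cite{katriel}. By theorem
\ref{main}, one modification of such a rule gives almost global
synchronization on any prescribed finite set of these networks. For
undirected graphs of bounded size, almost global synchronization was
obtained in \cite{mt,ss} with much simpler rules, which are additive and
depend only on phase differences.

The finiteness of $\mathcal C$ in theorem \ref{main} cannot be dropped.
The reason is the familiar stability of waves on long rings \cite{erm}.
Fix $c>0$ and a rule satisfying (\ref{pos}) with $\chi>0$. Let
$\bar\theta(t)$ be its synchronized oscillation, of period $T$. Define
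$C$ by
\[
(Cx)_i=cx_i+\varepsilon(x_{i-1}-2x_i+x_{i+1}),\qquad i\in\mathbb Z/n\mathbb Z .
\]
Write $\theta_i=\bar\theta(\phi_i)$. To first order in $\varepsilon$, the
averaged equations are
$\phi_i'=1+\varepsilon\sum_{j=i\pm1}\Psi(\phi_j-\phi_i)$, where
\[
\Psi(x)=\frac1T\int_0^T
\frac{\partial_yS(\bar\theta,cf(\bar\theta,\bar\theta))}{\bar\theta'(t)}
\big[f(\bar\theta(t),\bar\theta(t+x))-f(\bar\theta(t),\bar\theta(t))\big]\,dt .
\]
Since $\Psi'(0)=\chi/T$, we have $\Psi'(\pm T/n)>0$ for large $n$. The
wave $\phi_{i+1}-\phi_i\equiv T/n\pmod T$ is then a hyperbolic sink of
the averaged equations for the phase differences. We take $\phi_1$ as the
independent variable and apply the averaging theorem
\cite[Theorem 4.1.1]{gh}, by which such a sink gives a nearby attracting
periodic orbit for small $\varepsilon>0$. We thus obtain:

\begin{theorem}
For every $c>0$ and every rule satisfying (\ref{pos}) with $\chi>0$, there
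is a non-negative irreducible matrix satisfying (\ref{rows}) for which a
nonempty open set of initial states does not converge to the synchronized
oscillation.
\end{theorem}

\end{document}
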